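\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{{\square}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\wt}{wt}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\parenv{\lparen}{\rparen}
\DeclarePairedDelimiter\set{\{}{\}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\title{Limits on the Advantage of Box Codes}
\author{Claude}
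\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a box code every codeword chooses which coordinates to protect, and pays only for those. We bound what this freedom can gain. Our main result is a reduction: every $q$-ary box code with $M$ codewords, each of length at most $n$, and minimum distance $d\leq(1-1/q)n$, yields a traditional code of the same size, distance at least $d$, and length $n+O(\log M\cdot\log(2+n/\log M))$. Consequently, for fixed $q$ and rate $R\to0$, the optimal relative distances of box codes and of traditional codes differ by $O(R\log(1/R))$, whereas earlier bounds give $O(\sqrt R)$. We also prove that box codes whose codewords have length at most $n$ obey Delsarte's linear-programming bound for length $n$, so that its asymptotic consequences hold for all box codes at every rate. Finally, we classify the binary perfect box codes with $d\geq5$ whose codewords have equal lengths. Up to equivalence, exactly one of them is not a traditional code.
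\end{abstract}

\section{Introduction}

Box codes, so named by Langberg, Schwartz, and Tamo~\cite{LST25}, model a transmitter that may stay silent. Silence is free, but the receiver may hear it as any symbol. A traditional code sends all of its codewords in the same $n$ time slots. A box code may give each codeword its own $n$ slots, out of an unlimited supply. This work asks how much the extra freedom is worth.

We begin with the definitions. Let $\Sigma_q=\Z_q$, $q\geq2$, and write
\[
\theta\eqdef1-1/q,\qquad [n]\eqdef\set{1,\dots,n}.
\]
A \emph{word} is a sequence $c=(c_1,c_2,\dots)$ over $\Sigma_q\cup\set{\bx}$ whose \emph{support}
\[
S(c)\eqdef\set{i : c_i\neq\bx}
\]
is finite. The entries in the support are \emph{protected}, and $\abs{S(c)}$ is the \emph{length} of $c$. Two words \emph{conflict} at $i$ if $i\in S(c)\cap S(c')$ and $c_i\neq c'_i$. Their \emph{distance} $d^\bx(c,c')$ is the number of conflicts. We write $d(\cdot,\cdot)$ for the Hamming distance.

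An $(n,M,d)_q$ \emph{box code} is a set of $M$ words with average length $n$ and minimum distance $d\geq1$. It is \emph{degenerate} if all supports coincide, that is, if it is a traditional code. Let $n^\bx_q(M,d)$ and $n_q(M,d)$ be the least lengths of a box code and of a traditional code with $M$ codewords and distance at least $d$; both are $0$ when $M=1$. Clearly $n_q^\bx(M,d)\leq n_q(M,d)$. In~\cite{LST25} the difference was shown to reach $1-o(1)$, and the following was posed as the central problem.

\begin{question}[\cite{LST25}]
\label{q:main}
How large can $n_q(M,d)-n^\bx_q(M,d)$ be?
\end{question}

The question has an asymptotic form. For $0<R<1$, let $\delta_q(R)$ be the supremum of all $\delta$ for which there is a sequence of traditional $(n,M,d)_q$ codes with
\[
n\to\infty,\qquad \liminf\frac{\log_qM}{n}\geq R,\qquad \frac dn\to\delta.
\]
Define $\delta^\bx_q(R)$ in the same way using box codes. One would like to know how far $\delta_q^\bx(R)$ can exceed $\delta_q(R)$.

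We approach Question~\ref{q:main} from above. The difficulty is that $n_q(M,d)$ is itself unknown. Comparing a lower bound for box codes with a construction of traditional codes can never give more accuracy than we have for traditional codes. To do better, we convert box codes into traditional codes directly.

\subsection{Box codes as packings}

We always number the coordinates so that the union of the supports is $[\eta]$. The \emph{protected ball} of radius $r$ around $c$ is
\[
B_r^\bx(c)\eqdef\set{v\in\Sigma_q^\eta : d^\bx(c,v)\leq r}.
\]
For $r=\floor{(d-1)/2}$, the protected balls around the codewords are disjoint, and the code is \emph{perfect} if they cover $\Sigma_q^\eta$. Two box codes are \emph{equivalent} if they differ by a permutation of the coordinates and by permutations of $\Sigma_q$ in the individual coordinates.

Non-degenerate perfect box codes with $d=1$ and $d=3$ were constructed in~\cite{LST25}. Those with $d=3$ are binary and have codewords of equal lengths. For traditional binary codes, the theorem of van Lint and Tiet\"av\"ainen~\cite{Lin75,Tie73} leaves only the repetition codes and the Golay code when $d\geq5$.

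\subsection{Bipartite coverings and prior results}

Each coordinate of a binary box code defines a complete bipartite graph on the codewords. Hence $M\cdot n_2^\bx(M,d)$ is the least total number of vertices in a family of bipartite graphs that covers each edge of the complete graph on $M$ vertices at least $d$ times~\cite{LST25}. In this language, Hansel~\cite{Han64} proved $n_2^\bx(M,1)\geq\log_2M$. Kim and Lee~\cite{KimLee23} and Alon~\cite{Alo23} proved analogs of the ball-packing bound and of the Plotkin bound, which were extended to general graphs in~\cite{LST25}.

We shall use the Plotkin bound for arbitrary $q$. If a coordinate is protected in $h$ codewords, then at most $\theta h^2\leq\theta hM$ ordered pairs conflict there. Summing over the coordinates shows that every $(n,M,d)_q$ box code satisfies
\begin{equation}
\label{eq:plotkin}
(M-1)d\leq\theta Mn.
\end{equation}

For $q=2$ these bounds give $\delta\leq1/2$ and $R\leq1-H(\delta/2)$, where $H$ is the binary entropy function. They still allow rate $0.18$ at relative distance $1/2$. Combining~\eqref{eq:plotkin} with the Gilbert--Varshamov bound gives, for fixed $q$,
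\begin{equation}
\label{eq:old}
\delta^\bx_q(R)-\delta_q(R)\leq\theta-\delta_q(R)=O(\sqrt R).
\end{equation}

Our reduction borrows from a different area. Selecting the first element of a set under a shared random order is Broder's min-wise hashing~\cite{Bro97}. Arranging every $n$-set in $n$ slots, so that similar sets get similar arrangements, is the memoryless task-assignment problem~\cite{SuWei20,BKPTW22}. Berger \emph{et al.}~\cite{BKPTW22} solved it with polylogarithmic overhead, and used it to embed sparse vectors in a Hamming space of low dimension. For codes, such a stability guarantee is not enough, since the supports of two codewords may differ in linearly many coordinates. The additional ingredient here is that a difference between supports creates distance, and that this gain offsets the damage caused by the rearrangement.

\subsection{Overview}

In Section~\ref{sec:gap} we map any $M$ words of length at most $n$ to traditional words of length $n+O(\log M\cdot\log(2+n/\log M))$, without decreasing any distance that is at most $\theta n$ (Theorem~\ref{th:embed}). When $M$ is polynomial in $n$, the overhead is $O(\log^2n)$. When only the average length is bounded, the reduction also loses a factor of about $n$ in the size of the code, which does not affect the rate. For fixed $q$ this improves~\eqref{eq:old} to $O(R\log(1/R))$, and shows that
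\[
\lim_{R\to0}\frac{\theta-\delta_q^\bx(R)}{\theta-\delta_q(R)}=1.
\]
The proof does not require knowing the asymptotics of either the numerator or the denominator.

The reduction is informative at low rates. In Section~\ref{sec:lp} we treat all rates, by extending Delsarte's bound~\cite{Del73} to box codes (Theorem~\ref{th:lp}). In Section~\ref{sec:perfect} we use this extension to classify the binary perfect box codes with $d\geq5$ and equal codeword lengths (Theorem~\ref{th:perfect}).

We do not settle Question~\ref{q:main} completely. In particular, we do not know whether $\delta^\bx_q(R)=\delta_q(R)$ for every $R$.

\section{From Box Codes to Traditional Codes}
\label{sec:gap}

A word may be lengthened by protecting new coordinates that no other word uses. We call this \emph{padding}; it changes no distance. It therefore suffices to handle words of length exactly $n$. We write the protected symbols of each word into $n$ common slots, using randomness that is shared by all the words.

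\begin{construction}
\label{con:embed}
Let $\cC^\bx$ be a finite set of words of length $n$, with supports in $[\eta]$. Choose linear orders $\prec_1,\dots,\prec_n$ of $[\eta]$, and shifts $\xi_{t,i}\in\Z_q$ for $t\in[n]$ and $i\in[\eta]$, all uniformly and independently. For $c\in\cC^\bx$ and $t=1,\dots,n$, let $i_t(c)$ be the first element, under $\prec_t$, of
\[
S(c)\setminus\set{i_1(c),\dots,i_{t-1}(c)}.
\]
Define $\psi(c)\in\Sigma_q^n$ by
\[
\psi(c)_t\eqdef c_{i_t(c)}+\xi_{t,i_t(c)}.
\]
\end{construction}

For the next two lemmas, fix $c,c'\in\cC^\bx$, and put
\[
s\eqdef\abs{S(c)\cap S(c')},\qquad j\eqdef n-s.
\]
Call slot $t$ \emph{aligned} if $i_t(c)=i_t(c')$. Let $X$ be the number of slots that are not aligned, and let
\[
T\eqdef\set{i_t(c) : t\text{ is aligned}}\subseteq S(c)\cap S(c').
\]
Then $\abs T=n-X$, and in particular $X\geq j$.

\begin{lemma}
\label{lem:align}
In Construction~\ref{con:embed} the following hold.
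\begin{enumerate}
\item $X$ is stochastically dominated by a sum of independent Bernoulli variables with means
\[
p_m\eqdef\min\set*{1,\frac{2j}{m+j}},\qquad m\in[n].
\]
\item Given $X$, the set $T$ is uniformly distributed among the subsets of $S(c)\cap S(c')$ of size $n-X$.
\item Given the orders,
\[
d(\psi(c),\psi(c'))=\abs{\set{i\in T : c_i\neq c'_i}}+Z,
\]
where $Z$ is binomial with parameters $X$ and $\theta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $W$ and $W'$ be the parts of $S(c)$ and $S(c')$ that are unused just before step $t$. Both have size $m=n-t+1$. Put
\[
j_t\eqdef\abs{W\setminus W'}=\abs{W'\setminus W},
\]
and let $i$ be the first element of $W\cup W'$ under $\prec_t$. Slot $t$ is aligned exactly when $i\in W\cap W'$, and then $j_{t+1}=j_t$. Otherwise, by symmetry, assume $i\in W\setminus W'$. Then $c$ selects $i$, which leaves $W\setminus W'$. The only element that can enter $W\setminus W'$ is the one selected by $c'$. Thus $j_{t+1}\leq j_t$ in every case, and so $j_t\leq j_1=j$.

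Since $\prec_t$ is independent of the earlier orders, the probability that slot $t$ is not aligned, given those orders, equals
\[
\frac{2j_t}{m+j_t}\leq p_m.
\]
Coupling the steps one at a time proves the first claim.

A permutation of $S(c)\cap S(c')$, extended by the identity to $[\eta]$, preserves both supports and the joint distribution of the orders. Applying it to the orders replaces $T$ by its image. This proves the second claim.

Finally, in an aligned slot the two symbols receive the same shift. In any other slot they receive independent uniform shifts, and hence differ with probability $\theta$. Different slots use different shifts, which proves the third claim.
\end{IEEEproof}

Lemma~\ref{lem:align} shows that $O(j\log(2n/j))$ slots are typically scrambled, and this may greatly exceed the loss we are aiming for. However, the conflicts destroyed in these slots are replaced by random ones, with an expected surplus of order $j$. The surplus absorbs most of the fluctuation, and what remains does not depend on $j$.

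\begin{lemma}
\label{lem:tail}
Let $\lambda\geq1$, $\ell\eqdef\ln(e+n/\lambda)$, and $w\eqdef\min\set{d^\bx(c,c'),\floor{\theta n}}$. Then
\[
\Pr\big[d(\psi(c),\psi(c'))<w-512\lambda\ell\big]\leq4e^{-\lambda}.
\]
\end{lemma}

\begin{IEEEproof}
Since $\ell\geq1$, the claim is trivial unless $n\geq512\lambda$ and $w\geq1$, which we now assume. Note that $s\geq w$.

Mark $w$ of the conflicts of $c$ and $c'$, and let $Y$ be the number of marked coordinates outside $T$. By Lemma~\ref{lem:align},
\[
d(\psi(c),\psi(c'))\geq w-Y+Z.
\]
Given $X$, the variable $Y$ counts the marked elements in a uniform sample of $X-j$ out of $s$ elements, and $Z$ is binomial. Hoeffding's inequality holds both with and without replacement~\cite{Hoe63}. Hence, given $X$, each of the events
\[
Y>\frac{w(X-j)}{s}+\sqrt{\frac{\lambda X}2},\qquad Z<\theta X-\sqrt{\frac{\lambda X}2}
\]
has probability at most $e^{-\lambda}$. Outside these two events,
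\begin{equation}
\label{eq:gain}
d(\psi(c),\psi(c'))\geq w+\Gamma-\sqrt{2\lambda X},
\end{equation}
where, using $s=n-j$,
\begin{align}
\Gamma&\eqdef\theta X-\frac{w(X-j)}s\nonumber\\
&=\parenv*{\theta-\frac wn}X+\frac wn\cdot\frac{n-X}{s}\cdot j.\label{eq:gamma}
\end{align}
Both terms in~\eqref{eq:gamma} are non-negative.

We next show that, except with probability $e^{-\lambda}$,
\begin{equation}
\label{eq:surplus}
\Gamma\geq j/128.
\end{equation}
If $w\leq n/4$, then the first term in~\eqref{eq:gamma} is at least $X/4\geq j/4$, because $\theta\geq1/2$. If $w>n/4$, then also $s>n/4$. By Lemma~\ref{lem:align}, $n-X$ stochastically dominates a sum of independent Bernoulli variables with total mean
\[
\nu=\sum_{m=j+1}^n\frac{m-j}{m+j}\geq\frac{s^2}{4n}\geq\frac s{16}\geq\frac n{64}.
\]
By the Chernoff bound, $n-X\geq\nu/2\geq s/32$, except with probability $e^{-\nu/8}\leq e^{-\lambda}$. The second term in~\eqref{eq:gamma} then gives~\eqref{eq:surplus}.

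It remains to bound $X$ from above. The function $x\ln(1+n/x)$, taken to be $0$ at $x=0$, is increasing. Therefore
\[
\mu\eqdef\sum_{m=1}^np_m\leq2j\ln\parenv*{1+\frac nj}\leq2(j+\lambda)\ell.
\]
Lemma~\ref{lem:align} gives $\mathbb E[e^X]\leq e^{(e-1)\mu}$. By Markov's inequality, except with probability $e^{-\lambda}$,
\[
X\leq2\mu+\lambda\leq4j\ell+5\lambda\ell.
\]
In that case, by the inequality of arithmetic and geometric means,
\[
\sqrt{2\lambda X}\leq\sqrt{8j\lambda\ell}+4\lambda\ell\leq\frac j{128}+260\lambda\ell.
\]
Substituting this and~\eqref{eq:surplus} into~\eqref{eq:gain} cancels $j$. We have excluded four events, each of probability at most $e^{-\lambda}$, and the claim follows.
\end{IEEEproof}

We can now prove the main theorem. For $M\geq2$ define
\[
\Lambda(n,M)\eqdef\ln M\cdot\ln\parenv*{e+\frac n{\ln M}},
\]
which is increasing in $M$. Let $\kappa\eqdef10^4$; we have not tried to optimize this constant.

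\begin{theorem}
\label{th:embed}
Let $\cC^\bx$ be a set of $M\geq2$ words over $\Sigma_q\cup\set{\bx}$, each of length at most an integer $n$. Then there exist $n'$ with $n\leq n'\leq n+\kappa\Lambda(n,M)$, and a map $\phi:\cC^\bx\to\Sigma_q^{n'}$, such that for all $c,c'\in\cC^\bx$,
\[
d(\phi(c),\phi(c'))\geq\min\set{d^\bx(c,c'),\floor{\theta n}}.
\]
In particular, if $\cC^\bx$ has minimum distance at least $d$, where $1\leq d\leq\theta n$, then
\[
n_q(M,d)\leq n+\kappa\Lambda(n,M).
\]
\end{theorem}

\begin{IEEEproof}
Pad all words to length $n$. Take $\lambda=4\ln M$, let $\ell$ be as in Lemma~\ref{lem:tail}, and put
\[
b\eqdef\ceil{2048\lambda\ell}\leq8192\Lambda(n,M)+1\leq\kappa\Lambda(n,M).
\]
Let $\phi(c)$ be $\psi(c)$ followed by $b$ uniform symbols, chosen independently for each $c$. By Hoeffding's inequality, the appended parts of two given words differ in at least $b/4\geq512\lambda\ell$ positions, except with probability $e^{-b/8}\leq e^{-\lambda}$. Together with Lemma~\ref{lem:tail}, this shows that a given pair violates the claim with probability at most $5M^{-4}$. Since $5\binom M2M^{-4}<1$, some choice works for all pairs.
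\end{IEEEproof}

Theorem~\ref{th:embed} treats each pair separately. It therefore also applies when distance is required only along the edges of a given graph, as in~\cite[Section IV]{LST25}. Passing from maximum length to average length gives a bound that holds for all parameters.

\begin{corollary}
\label{cor:gap}
Let $q,M\geq2$, $d\geq1$, and $N\eqdef\ceil{n^\bx_q(M,d)}+1$. Then
\[
n_q(\ceil{M/N},d)\leq N+\kappa\Lambda(N,M).
\]
\end{corollary}

\begin{IEEEproof}
We may assume $M>N$, since otherwise the left-hand side is $0$. An optimal box code has average length at most $N-1$. By Markov's inequality, at least $M/N$ of its codewords have length less than $N$. By~\eqref{eq:plotkin},
\[
d\leq\theta(N-1)\frac M{M-1}\leq\theta N.
\]
Now apply Theorem~\ref{th:embed} to $\ceil{M/N}$ of the short codewords.
\end{IEEEproof}

Thus the gap in Question~\ref{q:main} is at most
\[
n_q(M,d)-n_q(\ceil{M/N},d)+\kappa\Lambda(N,M)+2.
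\]
The difference of the first two terms measures only how sensitive traditional codes are to their size, and it plays no role in the asymptotic problem.

\begin{corollary}
\label{cor:rate}
For $0<R<1$ and $\varepsilon\eqdef R\ln q$,
\[
\delta_q(R)\leq\delta^\bx_q(R)\leq\delta_q(R)+\kappa\varepsilon\ln(e+1/\varepsilon).
\]
Consequently, for fixed $q$,
\[
\lim_{R\to0}\frac{\theta-\delta_q^\bx(R)}{\theta-\delta_q(R)}=1.
\]
\end{corollary}

\begin{IEEEproof}
The first inequality is immediate. For the second, consider a sequence of $(n,M,d)_q$ box codes as in the definition of $\delta_q^\bx(R)$, with $d/n\to\delta$. We may assume that
\[
\delta'\eqdef\delta-\kappa\varepsilon\ln(e+1/\varepsilon)>0.
\]
Put $N=\ceil n+1$. As in the previous proof, for large $n$ we have $d\leq\theta N$, and we can select $M'=q^{(R+o(1))N}$ codewords of length at most $N$. Apply Theorem~\ref{th:embed} and keep only the first $N$ coordinates. The resulting words have pairwise distances at least
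\[
d-\kappa\Lambda(N,M')=(\delta'+o(1))N.
\]
Hence $\delta_q(R)\geq\delta'$, as required.

For fixed $q$, the first linear-programming bound for traditional codes~\cite{MRRW77,Lev95} shows that relative distance $\theta-x$ forces rate $O(x^2\log(1/x))$ as $x\to0$. Therefore
\[
\theta-\delta_q(R)=\Omega\parenv*{\sqrt{R/\log(1/R)}},
\]
which is of larger order than $R\log(1/R)$. The limit follows.
\end{IEEEproof}

\section{The Linear-Programming Bound}
\label{sec:lp}

The Krawtchouk polynomials $K_k=K_k^{(n)}$ satisfy
\[
\sum_{k=0}^nK_k(i)y^k=(1+(q-1)y)^{n-i}(1-y)^i.
\]
Delsarte's bound $\LP_q(n,d)$ is the maximum of $\sum_{i=0}^nA_i$ over non-negative reals with $A_0=1$, $A_i=0$ for $0<i<d$, and
\begin{equation}
\label{eq:dual}
A'_k\eqdef\sum_{i=0}^nA_iK_k(i)\geq0,\qquad0\leq k\leq n.
\end{equation}
It bounds the size of a traditional code because the distance distribution of the code is a feasible point~\cite{Del73}.

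To find a feasible point for a box code, consider just two of its codewords. We may pair the coordinates protected only in the first with those protected only in the second, and let each such pair disagree independently with probability $\theta$. These pairings need not be consistent across the code. Nevertheless, the distribution they produce satisfies~\eqref{eq:dual} exactly.

\begin{construction}
\label{con:dist}
Let $\cC^\bx$ be a box code with $M$ codewords, all of length $n$. Define $A_0,\dots,A_n$ by
\[
\sum_{i=0}^nA_iz^i\eqdef\frac1M\sum_{c,c'\in\cC^\bx}z^{d^\bx(c,c')}(1-\theta+\theta z)^{\abs{S(c)\setminus S(c')}}.
\]
We call $(A_i)$ the \emph{completed distance distribution} of $\cC^\bx$.
\end{construction}

Let $\omega$ be a primitive complex $q$th root of unity. For $u\in\Z_q^\eta$, let $\wt(u)$ be its number of non-zero entries, and put
\[
\chi_u(c)\eqdef\begin{cases}
\prod_{i\in S(c)}\omega^{u_ic_i}&\text{if $u_i=0$ for all $i\notin S(c)$},\\
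0&\text{otherwise}.
\end{cases}
\]

\begin{lemma}
\label{lem:dual}
The completed distance distribution satisfies, for $0\leq k\leq n$,
\[
A'_k=\frac1M\sum_{\wt(u)=k}\abs[\Big]{\sum_{c\in\cC^\bx}\chi_u(c)}^2.
\]
\end{lemma}

\begin{IEEEproof}
Write $\alpha=1+(q-1)y$ and $\beta=1-y$, and observe that
\[
(1-\theta)\alpha+\theta\beta=1.
\]
Consider a pair $c,c'$ with $s=\abs{S(c)\cap S(c')}$ and $w=d^\bx(c,c')$. Its contribution to
\[
M\sum_kA'_ky^k=M\sum_iA_i\alpha^{n-i}\beta^i
\]
equals
\[
\alpha^{s-w}\beta^w\big((1-\theta)\alpha+\theta\beta\big)^{n-s}=\alpha^{s-w}\beta^w.
\]
On the other hand,
\begin{multline*}
\sum_uy^{\wt(u)}\chi_u(c)\overline{\chi_u(c')}\\
=\prod_{i\in S(c)\cap S(c')}\parenv[\Big]{1+y\sum_{a=1}^{q-1}\omega^{a(c_i-c'_i)}}=\alpha^{s-w}\beta^w.
\end{multline*}
Summing over all pairs and comparing the coefficients of $y^k$ completes the proof.
\end{IEEEproof}

Let $n_q^{\LP}(m,d)$ be the least integer $n\geq0$ with $\LP_q(n,d)\geq m$.

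\begin{theorem}
\label{th:lp}
A $q$-ary box code with minimum distance at least $d$, whose codewords have length at most an integer $n$, has size at most $\LP_q(n,d)$. Consequently,
\[
n_q^\bx(M,d)\geq\frac1M\sum_{m=1}^Mn_q^{\LP}(m,d).
\]
\end{theorem}

\begin{IEEEproof}
Pad the codewords to length $n$, and form the completed distance distribution. Its entries are non-negative, and their sum is the size of the code. The pairs with $c=c'$ together contribute the constant $1$, and the contribution of every other pair is divisible by $z^d$. Lemma~\ref{lem:dual} gives~\eqref{eq:dual}. The distribution is therefore feasible, which proves the first claim.

Applying the first claim to the $m$ shortest codewords shows that the $m$th shortest has length at least $n_q^{\LP}(m,d)$. Averaging over $m$ proves the second.
\end{IEEEproof}

In particular, if a traditional code of length $n$ attains Delsarte's bound, then no box code with the same distance and codeword lengths at most $n$ is larger. For the asymptotic statement, define
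\[
R_q^{\LP}(\delta)\eqdef\limsup_{n\to\infty}\frac1n\log_q\LP_q(n,\ceil{\delta n}).
\]

\begin{corollary}
\label{cor:lp}
If $0<\delta<\delta_q^\bx(R)$, then $R\leq R_q^{\LP}(\delta)$.
\end{corollary}

\begin{IEEEproof}
Take a sequence of $(n,M,d)_q$ box codes of asymptotic rate at least $R$ with $\lim d/n>\delta$, and put $N=\ceil n+1$. At least $M/N$ codewords have length at most $N$, and eventually $d\geq\ceil{\delta N}$. By Theorem~\ref{th:lp}, $M\leq N\cdot\LP_q(N,\ceil{\delta N})$.
\end{IEEEproof}

For example, the bound of McEliece, Rodemich, Rumsey, and Welch~\cite{MRRW77},
\[
R\leq H\parenv*{\tfrac12-\sqrt{\delta(1-\delta)}},
\]
holds with $\delta=\delta_2^\bx(R)$. Recent evaluations of Delsarte's bound~\cite{Sal26a,Sal26b} carry over as well. Salmon~\cite[Theorem 1.1]{Sal26a} proved that $R_2^{\LP}(\delta)<\frac12$ for $\frac12-\frac1\pi<\delta<\frac12$. Hence
\[
\delta_2^\bx(1/2)\leq\frac12-\frac1\pi\approx0.182,
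\]
whereas the ball-packing bound gives about $0.220$.

\section{Perfect Codes}
\label{sec:perfect}

In this section $q=2$, and all codes have at least two codewords. We first construct a non-degenerate perfect box code that corrects three errors. We then show that it is the only non-degenerate one with $d\geq5$ and equal codeword lengths.

We use the following standard facts~\cite{MacSlo78}. The distances in the $[23,12,7]$ Golay code $\cG$ are
\begin{equation}
\label{eq:golay}
0,\ 7,\ 8,\ 11,\ 12,\ 15,\ 16,\ 23,
\end{equation}
and its automorphism group is transitive on the coordinates. Moreover, up to a permutation of the coordinates, every traditional $(23,2^{12},7)_2$ code is a translate of $\cG$, and every traditional $(24,2^{12},8)_2$ code is a translate of the extended Golay code~\cite{DelGoe75}.

\begin{construction}
\label{con:golay}
Write each codeword of $\cG$ as $(x,a)$, with $x\in\Sigma_2^{22}$ and $a\in\Sigma_2$. Replace it by $(x,a,\bx)$ if $x$ has even weight, and by $(x,\bx,a)$ if $x$ has odd weight. All later coordinates are unprotected. Denote the resulting box code by $\cG^\bx$.
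\end{construction}

\begin{lemma}
\label{lem:golay}
The code $\cG^\bx$ is a non-degenerate perfect $(23,2^{12},7)_2$ box code.
\end{lemma}

\begin{IEEEproof}
If $x$ and $x'$ have the same parity, the distance between the two codewords is the same as in $\cG$. Otherwise it equals $d(x,x')$, which is odd and at least $6$. Hence the minimum distance is $7$. The $2^{12}$ protected balls of radius $3$ have $2\cdot2^{11}$ points each, so they tile $\Sigma_2^{24}$. Both parities occur, as shown by the zero codeword and any codeword of weight $7$ with $a=0$.
\end{IEEEproof}

The next lemma is Lloyd's theorem for box codes. With the completed distance distribution in hand, we can follow Delsarte's proof~\cite{Del73}. Put $r\eqdef\floor{(d-1)/2}$ and
\[
L(x)\eqdef\sum_{i=0}^rK^{(n)}_i(x)=K_r^{(n-1)}(x-1).
\]
This polynomial has degree $r$ and leading coefficient $(-2)^r/r!$. The Krawtchouk identities used here and below may be found in~\cite[Ch.~5]{MacSlo78}.

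\begin{lemma}
\label{lem:lloyd}
Let $\cC^\bx$ be a binary perfect box code whose codewords all have length $n$. Then $L(0)$ is a power of $2$, the polynomial $L$ has $r$ distinct roots in $[n]$, and the completed distance distribution of $\cC^\bx$ is determined by $n$ and $r$.
\end{lemma}

\begin{IEEEproof}
If $\wt(u)=k\leq n$, then
\[
\sum_{v\in B_r^\bx(c)}(-1)^{u\cdot v}=2^{\eta-n}L(k)\chi_u(c).
\]
We sum this over the codewords and use the tiling. For $u=0$ we get $M\cdot L(0)=2^n$. For $u\neq0$ we get $L(k)\sum_c\chi_u(c)=0$. By Lemma~\ref{lem:dual}, $L$ vanishes on
\[
E\eqdef\set{k\in[n] : A'_k\neq0}.
\]

Krawtchouk inversion gives $\sum_kA'_kK_i(k)=2^nA_i$. For $0\leq i\leq2r$ this equals $\sum_k\binom nkK_i(k)$, since both are $2^n$ for $i=0$ and vanish otherwise. Thus every polynomial $P$ of degree at most $2r$ satisfies
\begin{equation}
\label{eq:moments}
\sum_{k\in E\cup\set0}A'_kP(k)=\sum_{k=0}^n\binom nkP(k).
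\end{equation}
If $\abs E<r$, then $P(x)=x\prod_{k\in E}(x-k)^2$ makes the left-hand side zero and, as $n\geq2r+1$, the right-hand side positive. Therefore $E$ consists of exactly the $r$ roots of $L$. Lagrange interpolation on $E\cup\set0$ now recovers each $A'_k$ from~\eqref{eq:moments}, and inversion recovers each $A_i$.
\end{IEEEproof}

We turn to the parameters. The comparison of odd parts of roots in the next proof comes from the classical non-existence theorems~\cite{Lin75,Tie73}, and the inequality for Steiner systems is due to Tits~\cite{Tit64}. We give the whole argument, since no traditional perfect code is available to which those theorems could be applied.

\begin{lemma}
\label{lem:param}
In the setting of Lemma~\ref{lem:lloyd}, if $r\geq2$ and $n>2r+1$, then $n=23$ and $r=3$.
\end{lemma}

\begin{IEEEproof}
We first prove
\begin{equation}
\label{eq:tits}
n\geq(r+1)(r+2).
\end{equation}
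Fix a codeword $c$, and $v\in\Sigma_2^\eta$ with $d^\bx(c,v)=0$. Let $J\subseteq S(c)$ have size $r+1$. Flipping $v$ on $J$ gives a point in the protected ball of some $c'\neq c$. Let $F$ be the set of conflicts between $v$ and $c'$. Then $\abs{F\setminus J}\leq r$, and $F$ contains all conflicts between $c$ and $c'$, of which there are at least $2r+1$. Hence $\abs F=2r+1$ and $J\subseteq F\subseteq S(c)$. Call the sets $F$ obtained in this way \emph{blocks}. As the protected balls are disjoint, two blocks share at most $r$ points.

Take $r+1$ points of a block and one point of $S(c)$ outside that block. This set $Q$ lies in no block. Its $r+2$ subsets of size $r+1$ lie in distinct blocks, each having $r$ points outside $Q$. Any two of these blocks share $r$ points of $Q$, so they are disjoint outside $Q$. This proves~\eqref{eq:tits}.

Let $x_1<\dots<x_r$ be the roots of $L$. In the variable $y=n+1-2x$, the polynomials $P_i=i!\,K_i^{(n-1)}(x-1)$ satisfy $P_0=1$, $P_1=y$, and
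\[
P_{i+1}=yP_i-i(n-i)P_{i-1}.
\]
The integers $n+1-2x_i$ are therefore the eigenvalues of the symmetric tridiagonal $r\times r$ matrix with zero diagonal and off-diagonal entries $\sqrt{i(n-i)}$, $1\leq i<r$. Its spectrum is symmetric about $0$. If $\rho$ is the largest eigenvalue, then
\begin{equation}
\label{eq:ratio}
\frac{x_r}{x_1}=\frac{n+1+\rho}{n+1-\rho}.
\end{equation}
The trace of the square of the matrix, and its largest row sum, give respectively
\begin{equation}
\label{eq:rho}
\rho^2\leq\binom r2n,\qquad\rho^2\leq4(r-1)n.
\end{equation}
Furthermore, $x_1\cdots x_r=r!\,L(0)/2^r$. By Lemma~\ref{lem:lloyd}, the product of the odd parts of the roots equals the odd part of $r!$.

Assume $r\geq4$, and let $h=\floor{r/2}\geq2$. The odd part of $r!$ is at most
\[
(2(r-h)-1)!!\cdot h!<(2(r-h)-1)!!\cdot(2h-1)!!.
\]
The right-hand side is the product of the first $r$ terms of $1,1,3,3,5,5,\dots$. Hence three of the roots have the same odd part, and $x_r\geq4x_1$. By~\eqref{eq:ratio}, $\rho\geq3(n+1)/5$, and by~\eqref{eq:rho},
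\[
n<\frac{25}9\min\set*{\binom r2,\,4(r-1)}.
\]
This contradicts~\eqref{eq:tits}: use the first term of the minimum for $r=4,5$, and the second for $r\geq6$.

For $r=2,3$, the odd part of $r!$ is $1$ and $3$, respectively. So two roots have the same odd part, $x_r\geq2x_1$, and $\rho\geq(n+1)/3$. If $r=2$, then $\rho^2=n-1$, which forces $n\leq5$, a contradiction. If $r=3$, then $\rho^2=3n-5$, which forces $n\leq23$. By~\eqref{eq:tits} we have $n\geq20$, and in this range $3n-5$ is a square only for $n=23$.
\end{IEEEproof}

\begin{theorem}
\label{th:perfect}
A binary perfect box code with minimum distance $d\geq5$, all of whose codewords have the same length, is equivalent to a repetition code of odd length, to the Golay code $\cG$, or to the code $\cG^\bx$ of Construction~\ref{con:golay}.
\end{theorem}

\begin{IEEEproof}
Let $n$ be the common length. If $n=2r+1$, then any two codewords have the same support and are complementary on it, which gives a repetition code. Otherwise $n=23$ and $r=3$ by Lemma~\ref{lem:param}, and $M=2^{23}/L(0)=2^{12}$. If the code is degenerate, it is equivalent to $\cG$. Assume from now on that it has two distinct supports $S_1$ and $S_2$.

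By Lemma~\ref{lem:lloyd}, the completed distance distribution equals the distance distribution of $\cG$. A pair at distance $w$ with $\abs{S(c)\setminus S(c')}=j$ contributes positively to each of $A_w,\dots,A_{w+j}$. Comparing with~\eqref{eq:golay}, we obtain:
\begin{equation}
\label{eq:odd}
\text{if $S(c)\neq S(c')$, then $j=1$ and $w\in\set{7,11,15}$.}
\end{equation}

We claim that every support lies in the $24$-set $S_1\cup S_2$. Let $S_3$ be a third support. If it contained $S_1\cap S_2$, then by~\eqref{eq:odd} three binary vectors on $S_1\cap S_2$ would have pairwise odd distances, which is impossible. So $S_3$ misses a point of $S_1\cap S_2$. By~\eqref{eq:odd}, it then consists of the other $23$ points of $S_1\cup S_2$. This proves the claim.

Thus $\eta=24$, and each codeword has one $\bx$ among these coordinates. It can be completed to one vector of even weight and one of odd weight. The even completions form a $(24,2^{12},8)_2$ code $\cG_0$, and the odd completions form another such code, $\cG_1$. Both are translates of linear codes, so each is closed under sums of three elements.

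Suppose three codewords have their $\bx$ in three different coordinates. The sum of their even completions lies in $\cG_0$, the sum of their odd completions lies in $\cG_1$, and these two sums are at distance $3$. But every element of $\cG_1$ is also at distance $1$ from an element of $\cG_0$. This gives two distinct elements of $\cG_0$ at distance at most $4$, a contradiction.

There are therefore exactly two supports, which we may take to be $[22]\cup\set{23}$ and $[22]\cup\set{24}$. By~\eqref{eq:odd}, the parity of the first $22$ entries is constant on each of the two classes of codewords, and differs between the classes. Moving the protected entries of coordinate $24$ into coordinate $23$ decreases no distance, and so produces a traditional $(23,2^{12},7)_2$ code. After permuting the first $22$ coordinates and complementing some coordinates, with $23$ and $24$ complemented together, we may assume that this code is $\cG$. After exchanging coordinates $23$ and $24$ if necessary, the box code is $\cG^\bx$.
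\end{IEEEproof}

We do not know whether the assumption of equal lengths can be removed from Theorem~\ref{th:perfect}. For $d=3$, equal lengths are not automatic. \"Osterg{\aa}rd and Weakley~\cite{OstWea99} found a perfect dominating set in the $13$-cube whose components are subcubes of different dimensions, and these components form a perfect box code with unequal lengths.

\end{document}
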